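# Boosting with Bandit Weak Learners for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass prediction in the bandit setting, and ask whether a bandit learner that is right slightly more than half of the time can be turned into one that is almost always right. Existing bandit boosting algorithms use other types of weak learners, explore uniformly, and pay polynomially in the number $K$ of labels. We show that bandit learners can be boosted efficiently for any label set, even an infinite one, and we determine the optimal cost. From a weak learner with advantage $\gamma$ and excess loss $S$, we construct a learner which makes
$$O\Big(\sqrt{ST\,\big(1/\gamma+\log\min\{K,S\}\big)}\Big)$$
expected mistakes in $T$ rounds. No black-box booster with subexponentially many calls improves this by more than a constant factor. When a binary weak learner is also available, any positive accuracy of the bandit learner suffices for a bound independent of both $K$ and $T$. We also give boosters for batch weak learners, including those which work only on smooth distributions.

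## 1. Introduction

In many applications, a learner proposes an answer and is told only whether it was right. This is the bandit setting of multiclass prediction (Kakade et al., 2008). The set of possible answers can be enormous, as when an answer is an item in a catalog or a string. A good bandit learner must then know which answers are worth trying, in addition to generalizing from the ones it has found.

Boosting (Schapire, 1990) turns a weak ability to generalize into a strong one. Chen et al. (2014) brought boosting to the bandit setting, with the aim of designing bandit learners systematically. They asked what type of weak learner one should use, and noted that the most natural candidate is a weak learner which is itself a bandit algorithm. They then chose binary full-information learners instead. Later works use weak learners which receive whole vectors of estimated costs (Zhang et al., 2019; Brukhim & Hazan, 2021). In all these methods the booster explores blindly, which is hopeless when $K$ is very large.

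In this paper, we return to the natural candidate. Suppose a bandit learner makes at most $(1/2-\gamma)n+S$ expected mistakes on every sequence of $n$ examples. We boost it in polynomial time to one which makes at most $16\sqrt{\Lambda ST}+1$ expected mistakes, where $\Lambda=O(1/\gamma+\log\min\{K,S\})$. We also prove a matching lower bound, including the logarithm. The weak learner has already paid for exploration through $S$, and the booster pays only a logarithm more.

Our results also show that the two types of weak learners serve different purposes. A bandit weak learner removes the dependence on $K$ but not that on $T$, while a binary one does the opposite. With both, we remove both dependences, even if the bandit learner is right only one percent of the time.

We close the introduction by comparing with known bounds. Zhang et al. (2019) obtain $\tilde O(K^{7/4}\sqrt T)$ mistakes for a constant advantage, under their own weak learning condition. Beygelzimer et al. (2019) obtain a bound independent of $T$ from one-versus-rest Perceptrons, at the price of a factor $K$. For general concept classes, the price of bandit feedback is known from Daniely & Helbertal (2013) and Filmus et al. (2024), infinite label sets are treated by Raman et al. (2024), and the batch sample complexity is determined up to logarithms by Hanneke et al. (2026). These four results are information-theoretic. Ours are efficient reductions which know nothing about the concept class.

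## 2. Boosting with different weak learners

Let $\mathcal X$ be an instance space, let $\mathcal Y$ be a set of $K\le\infty$ labels, and let $f:\mathcal X\to\mathcal Y$ be an unknown target. In round $t\le T$, the booster receives $x_t$, predicts $\hat y_t$, and observes only $\mathbf 1[\hat y_t=f(x_t)]$. The instance $x_t$ may depend on everything that happened in earlier rounds.

The booster may run many copies of a randomized weak learner $\mathsf{WL}$. One *call* advances one copy by one round, with an instance and a feedback bit of the booster's choice. Nothing is assumed about a copy after it receives false feedback. If such a copy exceeds its usual running time, we cut it off and use an arbitrary label.

With full information, online boosting achieves $\tilde O(S/\gamma)$ mistakes (Beygelzimer et al., 2015, following Chen et al., 2012). It does so by directing the weak learner to the examples on which the current vote fails. In the bandit setting this seems to need two bits for each example: whether the vote fails, and whether the weak learner's own guess is right. We receive only one.

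A simple remedy is to explore uniformly, since $\mathsf{WL}$ can be simulated on any example whose label has been found. This gives $\tilde O(\sqrt{KST/\gamma})$ mistakes. One can also obtain $\tilde O(S)$ candidate labels by showing $\mathsf{WL}$ the same instance repeatedly, an idea used for other purposes by Daniely & Helbertal (2013) and Raman et al. (2024). This gives $\tilde O(S\sqrt{T/\gamma})$. Both bounds pay for exploration twice. Our main observation is that a label which takes $r$ guesses to find also lets us use up $\Omega(r)$ of the weak learner's excess loss.

We will use the following convention in Section 4. Our algorithms estimate probabilities by frequencies in batches of $N$ independent runs. We analyze an idealized execution, in which a batch is redrawn whenever its frequency misses the stated tolerance. By Hoeffding's inequality and a union bound, a polynomial $N$ makes the real and idealized executions agree with probability at least $1-1/T$. Their expected numbers of mistakes then differ by at most 1.

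## 3. Bandit weak learners

To see what one can expect from a bandit weak learner, consider Banditron (Kakade et al., 2008) with a small constant exploration rate. On data in the unit ball that are separable with margin $\mu$, it makes at most $n/4+O(K/\mu^2)$ expected mistakes in $n$ rounds. Its error rate is a constant, and its cost of exploration appears as an additive term. This suggests the following assumption.

**Assumption 1.** *On every fixed sequence of $n$ instances, with true bandit feedback, $\mathsf{WL}$ makes at least $\alpha n-S$ correct predictions in expectation.*

Here $\alpha\in(0,1]$, and the main case is $\alpha=1/2+\gamma$. Without further help, the threshold $1/2$ cannot be lowered, because a coin flip attains it for every target with two values. A guarantee at a single length $m$ is enough, since restarting every $m$ rounds then gives Assumption 1 with $S=m$.

Our booster keeps a *record* $R$, which is a sequence of instances with known labels, possibly with repetitions. Define its *deficit* as
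$$\Delta(R)=\alpha|R|-\mathbb E[\text{number of correct predictions of }\mathsf{WL}\text{ on }R].$$
This is a deterministic function of $R$. Hence $\Delta(R)\le S$, no matter how adaptively $R$ was built.

Given $R$ and an instance $x$, a *probe of scale $j$* does the following. It runs a fresh copy of $\mathsf{WL}$ through $R$ with true feedback. It then shows $x$ to the copy $2^j$ times, always answering "wrong", and returns the list of these $2^j$ guesses.

Let $J$ be the least positive integer with $2^J\ge\min\{K,2S/\alpha\}$. We use the scales $0,\ldots,J$, with one exception: if $K\le2^J$, the probe of scale $J$ returns all the labels. Let $p_j=p_j(R,x)$ be the probability that the list of scale $j$ contains $f(x)$.

**Lemma 1.** *For $j<J$, appending $2^j$ copies of $x$ to $R$ increases the deficit by at least $2^j(\alpha-p_j)$. Moreover, if $\Delta(R)\ge0$, then $p_J\ge\alpha/2$.*

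*Proof.* Couple the probe with a run on the extended record which receives true feedback. They agree up to and including the first correct guess on the appended copies. With probability $1-p_j$ there is no such guess, so the expected number of correct guesses on these copies is at most $2^jp_j$. This proves the first statement.

If $K\le2^J$, then $p_J=1$. Otherwise $2^J\ge2S/\alpha$, and the same argument at scale $J$ gives $S\ge2^J(\alpha-p_J)$. □

## 4. Our boosting algorithm

The algorithm uses two procedures, which depend on a tolerance $\eta\le\alpha/8$ and a distribution $(q_0,\ldots,q_J)$ over the scales.

The procedure $\mathsf{Explore}(x)$ draws a scale $j$ with probability $q_j$, makes a fresh probe of that scale, and predicts a uniformly random entry of the list. For every $j$, it is correct with probability at least $q_jp_j/2^j$. If it is correct, it calls $\mathsf{Update}(x)$.

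The procedure $\mathsf{Update}(x)$ knows $f(x)$. For each $j<J$, it computes an estimate $\hat p_j$ of $p_j$ from $N$ probes, with tolerance $\eta$. Among the scales with $\hat p_j\le\alpha-2\eta$, it chooses one which maximizes $2^j(\alpha-\hat p_j-\eta)$, and appends $2^j$ copies of $x$ to $R$. If there is no such scale, it does nothing.

For $\alpha=1/2+\gamma$ and $S\ge1$, the complete booster is given in Algorithm 1.

---

**Algorithm 1** Boosting with a bandit weak learner $\mathsf{WL}$

**Parameters:** $\eta=\gamma/8$, $\ \Lambda=1/\gamma+J$, $\ \delta=\min\{1,8\sqrt{\Lambda S/T}\}$, $\ q_0=1/(\gamma\Lambda)$, and $q_j=1/\Lambda$ for $j\ge1$.

Start with an empty record $R$. For $t=1$ to $T$:

1. Receive $x_t$.
2. With probability $\delta$, predict by $\mathsf{Explore}(x_t)$.
3. Otherwise, make $N$ probes of scale 0 and predict the most frequent guess.

---

In step 3, we regard the frequency of $f(x_t)$ as an estimate of $p_0$ with tolerance $\eta$. We first show that $\mathsf{Update}$ makes progress at every scale where progress is available.

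**Lemma 2.** *The deficit never decreases, and $|R|\le S/\eta$ always holds. Moreover, $\mathsf{Update}(x)$ increases the deficit by at least $2^{i-1}(\alpha-p_i)$ for every $i<J$ with $p_i\le\alpha-4\eta$.*

*Proof.* If scale $j$ is chosen, then by Lemma 1 the increase is at least $2^j(\alpha-\hat p_j-\eta)\ge2^j\eta$. Thus $\eta|R|\le\Delta(R)\le S$. A scale $i$ with $p_i\le\alpha-4\eta$ is among those considered, and its value is
$$2^i(\alpha-\hat p_i-\eta)\ge2^i(\alpha-p_i-2\eta)\ge2^{i-1}(\alpha-p_i).$$
The chosen scale has at least this value. □

In the real execution we skip any update that would make $|R|>S/\eta$, so the running time is always polynomial. The next lemma shows that the difficulty of finding a label and the value of finding it cancel each other.

**Lemma 3.** *If $p_0<\alpha/2$ and $q_j\ge\kappa$ for all $j\ge1$, then $\mathsf{Explore}(x)$ increases the deficit by at least $\kappa\alpha^2/16$ in expectation.*

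*Proof.* Let $j\ge1$ be the least scale with $p_j\ge\alpha/2$, which exists by Lemma 1. The label is found with probability at least $\kappa\alpha/2^{j+1}$. Since $p_{j-1}<\alpha/2\le\alpha-4\eta$, Lemma 2 shows that the deficit then increases by at least $2^{j-3}\alpha$. □

Now consider Algorithm 1. Call a round *hard* if $p_0\le1/2+\gamma/2=\alpha-4\eta$. In any other round, more than half of the guesses in step 3 are correct. So a mistake occurs only in a hard round or an exploring round.

Suppose the algorithm explores in a hard round. If $p_0<\alpha/2$, the expected increase of the deficit is at least $1/(64\Lambda)$ by Lemma 3. If $p_0\ge\alpha/2$, the label is found with probability at least $1/(4\gamma\Lambda)$, and the deficit then increases by at least $\gamma/4$ by Lemma 2. Thus each hard round increases the deficit by at least $\delta/(64\Lambda)$ in conditional expectation.

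As the total increase is at most $S$, the expected number of hard rounds is at most $64\Lambda S/\delta$. The expected number of mistakes is therefore at most
$$\min\{T,\ \delta T+64\Lambda S/\delta\}\le16\sqrt{\Lambda ST}.$$
We have proved our main upper bound.

**Theorem 1.** *Suppose Assumption 1 holds with $\alpha=1/2+\gamma$ and $S\ge1$. Then Algorithm 1 makes $\mathrm{poly}(S,1/\gamma,T)$ calls and at most $16\sqrt{\Lambda ST}+1$ expected mistakes, where $\Lambda\le1/\gamma+3+\log_2\min\{K,S\}$.*

Note that $\mathsf{WL}$ only has to work on fixed sequences, while the booster works against an adaptive adversary.

### 4.1. Adding a binary weak learner

Suppose we also have a weak learner $\mathsf{BL}$ of the type used by Chen et al. (2014). It receives a pair $(x,y)$, predicts whether $y=f(x)$, and is told the answer. Assume it is right at least $(1/2+\gamma')n-S'$ times in expectation on every fixed sequence of $n$ pairs.

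We keep a second record $R'$ for $\mathsf{BL}$, with its deficit defined as before. To *vote* on a pair, we run $N$ fresh copies through $R'$ and take the majority of their predictions. The frequency of the right answer has tolerance $\gamma'/2$. So if the vote is wrong, a single copy is right with probability at most $1/2+\gamma'/2$, and appending the pair increases the deficit of $R'$ by at least $\gamma'/2$. This can happen at most $M=2S'/\gamma'$ times.

Now let $\alpha>0$ be arbitrary, and set $\eta=\alpha/8$, $q_0=1/2$, and $q_j=1/(2J)$ for $j\ge1$. In each round, we obtain $N$ candidates from probes of scale 0, again with tolerance $\eta$, and vote on each of them. Following Beygelzimer et al. (2019), we explore only when every vote is negative:

- If some candidate is accepted, we predict it. If it is wrong, we append the pair to $R'$.
- Otherwise we call $\mathsf{Explore}(x_t)$. If it finds the label and this label was a candidate, we append the pair to $R'$.

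Only pairs with a wrong vote are appended, and each mistake in a non-exploring round appends one. In an exploring round with $p_0\ge\alpha/2$, the true label is a candidate, so a pair is appended with probability at least $\alpha/4$. These two cases account for at most $4M/\alpha$ expected mistakes. By Lemma 3, the expected number of remaining exploring rounds is at most $32JS/\alpha^2$. This gives the following.

**Theorem 2.** *Suppose Assumption 1 holds for some $\alpha>0$, and $\mathsf{BL}$ is as above. Then a polynomial-time booster makes at most*
$$\frac{8S'}{\alpha\gamma'}+\frac{32JS}{\alpha^2}+1$$
*expected mistakes, where $J=O(\log(2+S/\alpha))$.*

Uniform guessing satisfies Assumption 1 with $\alpha=1/K$ and $S=0$, which recovers the known factor $K$. With $\mathsf{BL}$ alone that factor is unavoidable. An unknown constant target needs only one binary mistake, but $\Omega(K)$ bandit mistakes.

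## 5. A matching lower bound

In this section we show that Theorem 1 is optimal. As in earlier lower bounds for boosting (Kalai & Servedio, 2005; Beygelzimer et al., 2015), the weak learner is a black box which may depend on the target. We allow the booster to clone copies, give false feedback, and even choose their coins.

Let $K\ge3$, $\gamma\le1/8$, $S\ge8$ and $T\ge33$, and put $k_0=\min\{K-1,\lfloor\sqrt S\rfloor\}$. If $1/\gamma\ge\ln k_0$, set $k=2$. Otherwise set $k=k_0$ and replace $\gamma$ by $1/8$, which only strengthens Assumption 1. Define
$$\Lambda_0=\frac1\gamma+\sum_{y=2}^k\frac1y,\qquad \pi(1)=\frac1{\gamma\Lambda_0},\qquad\pi(y)=\frac1{y\Lambda_0}\quad(2\le y\le k).$$
In both cases, $\Lambda_0=\Omega(1/\gamma+\log\min\{K,S\})$ for the original $\gamma$. The distribution $\pi$ is decreasing and satisfies
$$\gamma/3\le1-\pi(1)\le8\gamma.\tag1$$
We also set
$$\sigma=S/4-1,\qquad B=\Big\lfloor\min\big\{T/33,\ \sqrt{\sigma\Lambda_0T/96}\big\}\Big\rfloor\ge1,\qquad\varepsilon=B/T.$$

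The instances are $x_t=t$, and their labels are independent. A label is 0 with probability $1-\varepsilon$, and is drawn from $\pi$ otherwise. We call this distribution the *prior*.

The weak learner starts *asleep*, with a score of zero. While asleep, it handles an instance $x$ as follows.

- If $x$ is marked as solved, it predicts the stored label.
- Otherwise, with probability $1/2+2\gamma$, it predicts 0 and ignores the feedback.
- With the remaining probability, it makes a *trial*. The $i$th trial on $x$ predicts $\min\{i,k\}$. If the feedback is "right", it marks $x$ as solved with that label.

Each trial on $x$ adds $c(f(x))$ to the score, where $c(0)=-\gamma$, $c(1)=3\gamma$, and $c(y)=1$ for $y\ge2$. The learner *wakes* when the score is at least $\sigma$ and all the feedback on its trials has been true. From then on it predicts $f(x)$.

**Lemma 4.** *For every $f$ with values in $\{0,\ldots,k\}$, this learner satisfies Assumption 1 with $\alpha=1/2+\gamma$.*

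*Proof.* With true feedback, it is correct whenever it is awake or the instance is solved. In any other round, it is correct with probability $1/2+2\gamma$ if $f(x)=0$, and with probability $1/2-2\gamma$ if $f(x)=1$. So for every label, it is correct with probability at least $\alpha-c(f(x))$. The expected change of the score in that round is $(1/2-2\gamma)c(f(x))$. The score never exceeds $\sigma+1$, so the deficit is at most $(\sigma+1)/(1/2-2\gamma)\le S$. □

Next consider the *sleeping execution*, in which no copy ever wakes. There the predictions of the copies do not depend on $f$. Let the *view* consist of all the coins and the real feedback so far.

Given the view, the labels are independent. Each one is either known from a correct prediction, or has distribution $\pi$, or has the prior distribution, possibly conditioned on avoiding one nonzero label. Call an instance *exposed* if its label is nonzero and the booster predicted it correctly. Let $v(1)=3\gamma$ and $v(y)=y$ for $y\ge2$, and let $V$ be the sum of $v(f(x))$ over the exposed instances.

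**Lemma 5.** *Given the view at the end of any call, the copy involved meets the waking condition with probability at most $e^{-(\sigma-V)/(5k)}$.*

*Proof.* Let $\lambda=1/(5k)$. Let $j_x$ be the number of trials of this copy on $x$, and let $I_x$ indicate that the feedback on all of them was true. Put $Z_x=I_x\,e^{\lambda j_xc(f(x))}$. The waking condition says that $\prod_xZ_x\ge e^{\lambda\sigma}$.

If $I_x=1$ and $f(x)=y\ge1$, then $j_x\le y$, so $Z_x\le e^{\lambda v(y)}$. By independence and Markov's inequality, it suffices to show that $\mathbb E[Z_x]\le1$ for every $x$ which is not exposed. This is clear if $j_x=0$ or if $f(x)$ is known to be 0. Otherwise, the conditional distribution $P$ of $f(x)$ satisfies $P(y)\le\pi(y)$ for all $y\ge1$.

First suppose $x$ is marked as solved with label $y$. Then $I_x=1$ forces $f(x)=y$, so $\mathbb E[Z_x]\le\pi(y)e^{\lambda v(y)}$. For $y=1$, this is at most $(1-\gamma/3)e^{3\gamma/10}\le1$ by (1). For $y\ge2$, it is at most $e^{1/5}/2\le1$.

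Next suppose $x$ is unsolved after $j\ge1$ trials. Then $I_x=1$ forces $f(x)=0$ or $f(x)>j$. If $j\ge k$, this gives $Z_x\le1$, so assume $j<k$. If $P=\pi$, then since $\pi$ is decreasing,
$$\mathbb E[Z_x]\le(1-j/k)e^{\lambda j}\le1.$$
For the other distributions, let $u=\sum_{y\ge2}P(y)$. By (1),
$$\frac u{P(0)}\le\frac{8\gamma\varepsilon}{1-\varepsilon}\le\frac\gamma4.$$
As $\lambda j\le1/5$, we obtain
$$\mathbb E[Z_x]\le P(0)e^{-\lambda\gamma j}+ue^{\lambda j}\le P(0)(1-\lambda\gamma j/2)+u(1+2\lambda j)\le1.\qquad\square$$

In the sleeping execution, every prediction is wrong with conditional probability at least $\varepsilon$. The binomial distribution with parameters $T$ and $B/T$ has median $B$. So with probability at least $1/2$, there are at least $B$ mistakes. Stop the execution at the $B$th mistake, if it occurs.

A nonzero prediction is wrong with conditional probability at least $1/2$, so the stopped execution makes at most $2B$ of them in expectation. Predicting $y\in\{1,\ldots,k\}$ adds $\varepsilon\pi(y)v(y)\le3\varepsilon/\Lambda_0$ to $V$ in expectation, and other predictions add nothing. Hence the final value of $V$ satisfies
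$$\mathbb E[V]\le\frac{6B^2}{T\Lambda_0}\le\frac\sigma{16},$$
and it exceeds $\sigma/2$ with probability at most $1/8$.

By Lemma 5, a call made while $V\le\sigma/2$ meets the waking condition with probability at most $e^{-\sigma/(10k)}\le e^{-\sqrt S/80}$. If there are at most $e^{\sqrt S/80}/8$ calls, then some such call meets it with probability at most $1/8$. The real and sleeping executions agree until the condition is met. Thus the real execution makes at least $B$ mistakes with probability at least $1/4$. Averaging over $f$, we obtain the following.

**Theorem 3.** *Let $K\ge3$, $\gamma\le1/8$, $S\ge8$ and $T\ge33$. For every booster which makes at most $e^{\sqrt S/80}/8$ calls, there are a target, a fixed sequence, and a weak learner satisfying Assumption 1 with $\alpha=1/2+\gamma$, on which the expected number of mistakes is*
$$\Omega\Big(\min\Big\{T,\ \sqrt{ST\big(1/\gamma+\log\min\{K,S\}\big)}\Big\}\Big).$$

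The two bounds match whenever Algorithm 1 itself respects this limit on calls. That holds for all large $S$ when $T$ and $1/\gamma$ are at most $e^{c\sqrt S}$, for a small constant $c>0$.

## 6. Batch weak learners

We now let the instances be drawn independently from a distribution $D$. The goal is to output a classifier with a small error after few rounds of bandit feedback. Say that $\mathsf{WL}$ *works on* a distribution $D'$ if, after $m$ rounds on instances from $D'$ with true feedback, it outputs a classifier with expected accuracy at least $1/2+\gamma$ under $D'$.

We use one known fact. A full-information learner which attains this guarantee on every distribution can be boosted in polynomial time to expected error $\varepsilon$, using $\tilde O(m/(\gamma^2\varepsilon))$ labeled examples, for any label set. This follows from AdaBoost (Freund & Schapire, 1997) and the sample compression bound (see David et al., 2016).

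Our task is thus to make labels cheap. We use a sequence of shrinking lists, as Hanneke et al. (2026) do, and build each list by repeated covering, as in Brukhim et al. (2022). The new step is to extract such lists from a bandit learner.

**Lemma 6.** *Suppose $\mathsf{WL}$ works on every distribution. For an integer $r\ge1$, let $n=\lfloor4m/r\rfloor$. From $n$ labeled examples drawn from any $D'$, one can construct a list function $g$ with $|g(x)|\le r+1$ and $\mathbb E\Pr_{x\sim D'}[f(x)\in g(x)]\ge1/4$.*

*Proof.* Let $x_1,\ldots,x_n$ be the examples. Draw the coins of $\mathsf{WL}$ and independent uniform indices $i_1,\ldots,i_m\in\{0,\ldots,n\}$. To compute $g(x)$, put $x_0=x$ and run $\mathsf{WL}$ on $x_{i_1},\ldots,x_{i_m}$, answering "wrong" at index 0 and truthfully elsewhere. List its first $r$ guesses at index 0 and its final prediction on $x$.

The fully truthful run is a valid run on the empirical distribution of $x_0,\ldots,x_n$. By exchangeability, its final prediction on $x_0$ is correct with probability at least $1/2$. By Markov's inequality, index 0 occurs more than $r$ times with probability at most $1/4$.

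Suppose that prediction is correct and index 0 occurs at most $r$ times. If the truthful run ever guesses correctly at index 0, the first such guess is also made in our run and is listed. Otherwise the two runs coincide, and the correct final prediction is listed. □

Let $b$ be the least integer with $2^b>4m$. Set $\varepsilon'=\varepsilon/(b+1)$ and $s=\lceil8\ln(1/\varepsilon')\rceil$. For $r=2^b,2^{b-1},\ldots,1$, we build a list function $L_r$ in $s$ steps, starting from empty lists and adding at most one list from Lemma 6 in each step. Thus $|L_r(x)|\le2sr$. During this process, let
$$U=\{x: f(x)\in L_{2r}(x),\ f(x)\notin L_r(x)\}.$$
In the first stage we take $L_{2r}(x)=\mathcal Y$, and no examples are needed since $n=0$.

In later stages, a step plays $\lceil32sm/\varepsilon'\rceil$ rounds. Each round predicts every label in $L_{2r}(x)$ with probability exactly $1/(4sr)$, and is discarded with the remaining probability. It yields a labeled example from $D$ conditioned on $U$ with probability $D(U)/(4sr)$. If we collect $n$ such examples, we apply Lemma 6 and add its list to $L_r$.

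When $D(U)\ge\varepsilon'$, the expected yield is at least $2n$, so we collect enough examples with probability at least $1/2$. The step then shrinks $D(U)$ by a factor of $7/8$ in expectation. As $D(U)$ never increases, each stage ends with $\mathbb E[D(U)]\le\varepsilon'+(7/8)^s\le2\varepsilon'$.

Summing over the stages, $L_1$ misses the label on an expected mass of at most $2\varepsilon$, and we have used $\tilde O(m/\varepsilon)$ rounds. Except with probability $4\varepsilon$, the covered part has mass at least $1/2$. Each labeled example from it then costs at most $4s$ rounds on average. Since $\mathsf{WL}$ can be simulated on labeled examples, the fact above applies to this part. After rescaling $\varepsilon$, we have the following.

**Theorem 4.** *If $\mathsf{WL}$ works on every distribution, then a polynomial-time booster achieves expected error $\varepsilon$ after $\tilde O(m/(\gamma^2\varepsilon))$ rounds of bandit feedback. The hidden factor is polylogarithmic in $m/(\gamma\varepsilon)$ and does not depend on $K$.*

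For constant $\gamma$, this is optimal up to logarithms even with two labels (Ehrenfeucht et al., 1989).

### 6.1. Smooth weak learners

So far we have shown the weak learner the same instance many times. Chen et al. (2012; 2014) argue that a weak learner should only be required to work on smooth distributions. We show that this weaker requirement also suffices, at a polynomial cost. Set $\theta=\varepsilon/(36(m+1))$, and assume only that $\mathsf{WL}$ works on distributions whose density with respect to $D$ is at most $1/\theta$.

We keep a list of $\ell$ classifiers, initially empty. Let $C$ be the set on which at least one of them is correct. Predicting each of their distinct labels with probability $1/\ell$ gives labeled examples from $C$. As before, we first assume that all estimates meet their tolerances.

**Lemma 7.** *In expected time $\mathrm{poly}(\ell,m,1/\gamma,1/\theta)$, one can find a classifier $H$ with $D(\{x\in C:H(x)\ne f(x)\})\le3\theta$.*

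*Proof.* We use the weights of smooth boosting (Domingo & Watanabe, 2000; Servedio, 2003). Let $z(x)$ be the number of correct minus the number of incorrect weak hypotheses so far. Put $w(z)=\min\{1,e^{-\gamma z}\}$ and $\omega=\mathbb E_D[\mathbf 1_C\,w(z)]$, and estimate $\omega$ with tolerance $\theta$.

If the estimate is at most $2\theta$, output the plurality vote. It is correct wherever $z>0$, so its error on $C$ is at most $\omega\le3\theta$. Otherwise $\omega\ge\theta$. We then sample from the density $\mathbf 1_Cw(z)/\omega$ by rejection, simulate $\mathsf{WL}$, add its hypothesis, and repeat.

Let $\phi(z)=e^{-\gamma z}$ for $z\ge0$, and $\phi(z)=1-\gamma z$ for $z<0$. Taylor's theorem gives
$$\phi(z\pm1)\le\phi(z)\mp\gamma w(z)+\gamma^2w(z).$$
So each iteration decreases $\mathbb E_D[\mathbf 1_C\phi(z)]$ by at least $\gamma^2\omega\ge\gamma^2\theta$ in expectation. This quantity is nonnegative and starts at no more than 1, so the expected number of iterations is at most $1/(\gamma^2\theta)$. □

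The booster works in phases. A phase computes $H$ by Lemma 7 and estimates its error under $D$, with tolerance $\varepsilon/3$, by playing it. If the estimate is at most $2\varepsilon/3$, we output $H$.

Otherwise, $H$ errs on a mass of at least $\varepsilon/3$. Let $D'$ be $D$ conditioned on these errors. Then $\mathsf{WL}$ works on $D'$, and we can draw instances from $D'$ by playing $H$. Run $\mathsf{WL}$ on $m$ such instances, always answering "wrong". With its coins fixed, let $g_1,\ldots,g_m$ be its prediction rules in these rounds, and let $g_{m+1}$ be its output. We add a uniformly random $g_i$ to our list.

A truthful run followed by one test instance contains a correct guess with probability at least $1/2$. Its first correct guess is also made in our run, in which $g_i$ is independent of the $i$th instance. Hence
$$\sum_{i=1}^{m+1}\mathbb E\Pr_{x\sim D'}[g_i(x)=f(x)]\ge\frac12.$$
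At most $3\theta$ of the error mass of $H$ already lies in $C$. So the phase increases $D(C)$ in expectation by at least
$$\frac{\varepsilon}{6(m+1)}-3\theta=\frac{\varepsilon}{12(m+1)}.$$

The expected number of such phases is therefore at most $12(m+1)/\varepsilon$. Cut off the number of phases, and then the total time, at $1/\varepsilon$ times the bounds on their expectations. Use enough samples that all the estimates meet their tolerances with probability $1-\varepsilon$. Each of these three measures adds at most $\varepsilon$ to the error, which gives the following.

**Theorem 5.** *If $\mathsf{WL}$ works on every distribution with density at most $36(m+1)/\varepsilon$ with respect to $D$, then a booster achieves expected error at most $4\varepsilon$ with $\mathrm{poly}(m,1/\gamma,1/\varepsilon)$ rounds and calls, for any label set.*

## 7. Conclusion

We have shown that a weak bandit learner can be boosted efficiently regardless of the number of labels, and we have determined the optimal black-box mistake bound up to a constant factor. The booster lets the weak learner guide exploration at every scale, and charges each label it finds to the weak learner's excess loss. A binary weak learner plays a complementary role by removing the dependence on the number of rounds.

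Several questions remain open. Our lower bound concerns black-box boosters and does not establish hardness for an explicit concept class. We also do not know the optimal dependence on $\alpha$ in Theorem 2, on $\gamma$ in Theorem 4, or on $m$ in Theorem 5.
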